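# A short proof and a correction of the characterization of stability for optimal control with a scalar state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Malanowski (2007a) states that four conditions, (A1)–(A4), characterize Lipschitz stability and directional differentiability of local solutions and multipliers for smooth optimal control problems with a scalar state constraint. We give a short, self-contained proof of sufficiency, under a weaker coercivity condition. Necessity is false as printed: each of (A2), (A3) and (A4) can fail in a stable problem. We prove necessity under three provisos, concerning an isolated terminal contact, quadratic growth, and the support of the multiplier. Examples show that none of the three can be omitted.

**Keywords:** optimal control, state constraints, Lipschitz stability, directional differentiability, second order conditions.

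## 1. Introduction

A basic question about a parametric control problem is which conditions at one reference solution make the nearby solutions and multipliers Lipschitz continuous and directionally differentiable. For control constraints, Lipschitz stability was characterized by Dontchev and Malanowski (2000). For first order state constraints, sufficient conditions were given by Malanowski (1995) and by Dontchev and Hager (1998), and were weakened in Malanowski (2007b). Bonnans and Hermant (2008) treated solutions with finitely many boundary arcs and touch points. Hermant (2009) proved stability for second order constraints, with a coercivity condition based on the support of the multiplier.

Our subject is Theorem 2 of Malanowski (2007a), cited below as [M]. It asserts that a stability property (H) is equivalent to conditions (A1)–(A4). The proof there imports the whole sufficiency part, a regularity theorem and a second order necessary condition. Necessity is then argued by constructing strictly complementary perturbations, case by case.

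The equivalence cannot be proved as printed, because its necessity part is false. Under the conventions of Remark 1, we prove the following.

- Conditions (A1)–(A4) imply (H). Here (A4) may be replaced by a weaker condition (A4\*), stated on the support of the multiplier.
- Property (H) implies (A1) and (A4\*). It implies (A2), except possibly when $t=1$ is an isolated contact point.
- Given (H) and (A2), condition (A3) holds if and only if the reference solution has quadratic growth. In that case (A4) also holds, provided that the strongly active set used in [M] is dense in the support of the multiplier in $[0,1)$.

Two observations make the proof short. The first is the elementary identity (2), which enters both directions. It removes the need for strict complementarity and for any analysis of how contact sets move. The second is a maximum principle, which uses that the constraint is scalar. It gives a Lipschitz estimate in $L^\infty$, so the ordinary contraction principle applies in spite of the two-norm discrepancy. Apart from textbook analysis, we quote only the Lagrange multiplier rule.

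Several ingredients are borrowed. The contraction scheme is that of Robinson (1980), the regularity step follows the idea of Hager (1979), and Lemma 3 is the classical argument for Legendre forms (Hestenes, 1951). The truncation in Lemma 1 is the polyhedricity argument of Mignot (1976) and Haraux (1977). The maximum principle is modelled on the sup-norm stability of isotonic regression (Robertson, Wright and Dykstra, 1988). In Lemma 6, the relaxation of the constraint and the use of the spectrum come from [M].

Section 2 sets up the problem. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 contains the counterexamples.

## 2. The control problem and its optimality system

All functions are defined on $[0,1]$. The parameter $h=(h_1,h_2,h_3,h_4)$ takes values in $\mathbb R^n\times\mathbb R^m\times\mathbb R^n\times\mathbb R$ and belongs to
$$H=W^{1,\infty}\times W^{1,\infty}\times W^{1,\infty}\times W^{2,\infty}\ \subset\ Z=L^2\times L^2\times L^2\times W^{1,2}.$$
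The problem is
$$(\mathrm O)_h\qquad
\begin{aligned}
&\text{minimize }\int_0^1\big(\varphi_0(x,u)-h_1\cdot x-h_2\cdot u\big)\,dt\\
&\text{subject to }\ \dot x=f_0(x,u)-h_3,\quad x(0)=0,\quad z:=\vartheta_0(x)-h_4\le0 .
\end{aligned}$$
We assume throughout:

**(I)** The functions $\varphi_0,f_0$ are of class $C^2$, and $\vartheta_0$ is of class $C^3$, on given open sets.

**(II)** For some $\hat h\in H$, problem $(\mathrm O)_{\hat h}$ has a solution $(\hat x,\hat u)$ with values in these sets, and $\hat u$ is continuous.

Write $(\cdot,\cdot)$ for the scalar product in $L^2$. The space $W=W^{1,2}(0,1;\mathbb R)$ carries the product $\langle\mu,\zeta\rangle=\mu(0)\zeta(0)+(\dot\mu,\dot\zeta)$. Let $K^+$ consist of all $\mu\in W$ with $\langle\mu,\zeta\rangle\ge0$ for all $\zeta\ge0$. Its elements correspond to the finite nonnegative measures $\eta$ on $[0,1]$:
$$\langle\mu,\zeta\rangle=\int\zeta\,d\eta,\qquad \mu(0)=\eta([0,1]),\qquad\dot\mu(t)=\eta((t,1])\quad(t<1).\tag{1}$$
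We put $\operatorname{supp}\mu=\operatorname{supp}\eta$ and $\dot\mu(1)=\eta(\{1\})$. The set of complementary pairs is
$$\Gamma=\{(z,\mu)\in W\times K^+ : z\le0,\ z=0\text{ on }\operatorname{supp}\mu\}.$$
For two pairs in $\Gamma$, the difference $z_1-z_2$ is nonnegative on $\operatorname{supp}\mu_1$ and nonpositive on $\operatorname{supp}\mu_2$. Hence
$$\langle\mu_1-\mu_2,\;z_1-z_2\rangle=\langle\mu_1+\mu_2,\;|z_1-z_2|\rangle.\tag{2}$$

The Hamiltonian is
$$\mathcal H=\varphi_0-h_1\cdot x-h_2\cdot u+(p+\dot\mu\nabla\vartheta_0)\cdot(f_0-h_3)-\dot\mu\dot h_4 .$$
A *stationary point* is a quadruple $(x,u,p,\mu)$ satisfying the state equation and
$$\dot p=-\mathcal H_x,\qquad p(1)=0,\qquad\mathcal H_u=0,\qquad(z,\mu)\in\Gamma .\tag{3}$$
Given a stationary point $(\hat x,\hat u,\hat p,\hat\mu)$, let $\mathcal B_{\sigma,\tau}$ be the set of quadruples within distance $\tau$ of it in $W^{1,2}\times L^2\times L^2\times W$ for which $\dot x,u,\dot p,\dot\mu$ are $\sigma$-Lipschitz. On this set, $L^2$ convergence of $u$ and $\dot\mu$ implies uniform convergence. The property studied in [M] is the following.

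**(H)** There are multipliers $(\hat p,\hat\mu)$ and constants $\sigma,\tau,\theta,\ell>0$ such that, for $\|h-\hat h\|_H<\theta$, problem $(\mathrm O)_h$ has exactly one stationary point $(x_h,u_h,p_h,\mu_h)$ in $\mathcal B_{\sigma,\tau}$. For $h=\hat h$ it is the reference point. The pair $(x_h,u_h)$ is a solution. As a map into $W^{1,2}\times L^2\times W^{1,2}\times W$, the stationary point is directionally differentiable in all directions $g\in H$, and each component is $\ell$-Lipschitz with respect to $\|\cdot\|_Z$.

REMARK 1 We make three conventions explicit.

(i) The derivatives in (I) are continuous.

(ii) A solution is a local minimizer for the $L^\infty$ norm of the control. Conditions along one trajectory cannot give global optimality.

(iii) The bound $\sigma$ is one of the constants in (H). We prove sufficiency for every large $\sigma$, and necessity from any $\sigma$. It is not enough for $\sigma$ to exceed the Lipschitz constants of the reference point. For example, take $\varphi_0=u^2/2$, $f_0=u$, $\vartheta_0=x$ and $h=(0,0,0,(t-\frac12)^2-\varepsilon)$. The stationary point is zero for $\varepsilon=0$, but has a boundary arc with $\dot u=2$ for small $\varepsilon>0$.

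We now eliminate $x$ and $p$. For $r=2,\infty$, let $\mathcal X^r=L^r\times W^{1,r}$, with norm $\|(v,\nu)\|_r=\|v\|_r+\|\nu\|_{1,r}$. We take $\|\nu\|_{1,\infty}=|\nu(0)|+\|\dot\nu\|_\infty$.

For $(u,h)$ near $(\hat u,\hat h)$ in $L^\infty\times H$, the state and adjoint equations determine $x$ and $p$ from $w=(u,\mu)$ and $h$. Let $J(u,h)$ be the cost, and put $G(u,h)=z$ and $L=J+\langle\mu,G\rangle$. Integration by parts gives $\nabla_uL=\mathcal H_u$. Thus (3) reads
$$\Phi(w,h):=(\nabla_uL,\;G)=(0,z),\qquad(z,\mu)\in\Gamma .$$

Put $A=D^2_{uu}L$ and $C=D_uG$. Then $T=D_w\Phi$ is given by $T(v,\nu)=(Av+C^*\nu,\;Cv)$. Write $f_x,f_u$ for the derivatives of $f_0$, and put
$$R=\mathcal H_{uu},\qquad a=\mathcal H_{x\dot\mu},\qquad b=\mathcal H_{u\dot\mu}=f_u^*\nabla\vartheta_0 .$$
Linearization gives
$$Av+C^*\nu=Rv+b\dot\nu+\mathcal H_{ux}y+f_u^*q,\qquad Cv=\nabla\vartheta_0\cdot y,\qquad\tfrac d{dt}Cv=b\cdot v+a\cdot y,\tag{4}$$
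where
$$\dot y=f_xy+f_uv,\quad y(0)=0,\qquad-\dot q=f_x^*q+\mathcal H_{xx}y+\mathcal H_{xu}v+a\dot\nu,\quad q(1)=0 .$$
The map $(v,\nu)\mapsto(y,q)$ is compact from $\mathcal X^2$ into the continuous functions, so $A-R$ is compact on $L^2$. Also, $(Av,v)=\int_0^1D^2_{(x,u)}\mathcal H\,[(y,v),(y,v)]\,dt$ is the quadratic form used in [M].

By (I) and the smooth dependence of solutions of differential equations on data, $\Phi$ is of class $C^1$ from $\mathcal X^\infty\times H$ to $\mathcal X^\infty$, and $G$ is of class $C^2$ in $u$. The coefficients of the linearized equations, including those of the variation of $h$, depend continuously in $L^\infty$ on $(w,h)$. Gronwall's inequality therefore gives:

**(D)** The derivative $D\Phi(w,h)$ extends to a bounded operator $\mathcal X^2\times Z\to\mathcal X^2$, which depends continuously in operator norm on $(w,h)\in\mathcal X^\infty\times H$. The same holds for the derivatives of $x$ and $p$, with values in $W^{1,2}$.

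From now on, $A,C,T,R,a,b$ are evaluated at the reference point. A subscript $h$ means evaluation at a stationary point $w_h$ of $(\mathrm O)_h$. The letter $c$ denotes constants that are uniform near the reference point.

Let $u$ be feasible for $(\mathrm O)_h$, and put $v=u-u_h$ and $\zeta=G(u,h)-z_h$. Then $\zeta\le0$ on $\operatorname{supp}\mu_h$. Taylor's formula for $L$, together with (D), yields
$$J(u,h)-J(u_h,h)=\tfrac12(A_hv,v)+\langle\mu_h,|\zeta|\rangle+o(\|v\|_2^2)\qquad\text{as }\|v\|_\infty\to0 .\tag{5}$$

The following lemma serves both directions of the proof. Define the cone
$$\mathcal K_h=\{\omega\in W:\ \omega\le0\text{ on }\{z_h=0\},\ \ \omega=0\text{ on }\operatorname{supp}\mu_h\}.$$

LEMMA 1 *Let $g\in H$, and let $w_{h+sg}$ be stationary for small $s\ge0$. Suppose that, as $s\downarrow0$, the difference $w_{h+sg}-w_h$ tends to $0$ in $\mathcal X^\infty$ and is $O(s)$ in $\mathcal X^2$. Let $v_s,\nu_s,\zeta_s$ be the difference quotients of $u,\mu,z$, and put $d=-D_h\Phi(w_h,h)g$. Then these quotients are bounded in $L^2\times W\times W$, and*
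$$T_h(v_s,\nu_s)-(0,\zeta_s)\to d\quad\text{in }\mathcal X^2,\tag{6}$$
$$0\le\langle\mu_{h+sg}+\mu_h,|\zeta_s|\rangle=s\langle\nu_s,\zeta_s\rangle=O(s).\tag{7}$$
*Every weak limit point $(v,\nu,\zeta)$ satisfies $\zeta\in\mathcal K_h$, and $\langle\nu,\omega\rangle\le0$ for all $\omega\in\mathcal K_h$.*

*Proof.* Property (D) gives (6) and the boundedness, and (2) gives (7). Weak convergence in $W$ implies uniform convergence. Hence $\zeta=0$ on $\operatorname{supp}\mu_h$ by (7), and $\zeta\le0$ on $\{z_h=0\}$ by feasibility.

For $\omega\in\mathcal K_h$, put $\omega_\varepsilon=\omega-\min(\omega^+,\varepsilon)$. This function vanishes on $\operatorname{supp}\mu_h$. It also satisfies $\omega_\varepsilon\le c_\varepsilon|z_h|$, since $z_h<0$ on the compact set $\{\omega\ge\varepsilon\}$. On $\operatorname{supp}\mu_{h+sg}$ we have $|z_h|=s|\zeta_s|$. Therefore
$$\langle\nu_s,\omega_\varepsilon\rangle=s^{-1}\langle\mu_{h+sg},\omega_\varepsilon\rangle\le c_\varepsilon\langle\mu_{h+sg},|\zeta_s|\rangle\to0 .$$
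Finally, $\omega_\varepsilon\to\omega$ in $W$ as $\varepsilon\downarrow0$. ∎

Note that $d=(g_2,g_4)$ when $g=(0,g_2,0,g_4)$.

## 3. Sufficient conditions for stability and sensitivity

Let $M=\{\hat z=0\}$ be the contact set. The constraint qualifications are:

**(A1)** $0\notin M$.

**(A2)** $b(t)\ne0$ for all $t\in M$.

In [M] they are imposed uniformly on $\{\hat z\ge-\alpha\}$ for some $\alpha>0$. This is equivalent, because $\hat z$ and $b$ are continuous.

Under (A1) and (A2), compactness gives finitely many disjoint intervals $[t_j',t_j'']\subset(0,1]$ on which $b\neq0$, and a number $\beta\in(0,1)$, such that
$$I=\bigcup_j\,[t_j'+\beta,\;t_j'']$$
is a neighborhood of $M$ in $[0,1]$. Every $z$ uniformly close to $\hat z$ is negative outside the interior of $I$.

We use the following form of the multiplier rule (Zowe and Kurcyusz, 1979). Let $j$ and $\mathcal G$ be $C^1$ maps from an open subset of a Banach space to $\mathbb R$ and $C[0,1]$, respectively. Suppose that $u$ locally minimizes $j$ subject to $\mathcal G\le0$, and that $\mathcal G(u)+D\mathcal G(u)v<0$ on $[0,1]$ for some $v$. Then $Dj(u)+D\mathcal G(u)^*\eta=0$ for a measure $\eta\ge0$ supported in $\{\mathcal G(u)=0\}$.

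LEMMA 2 *Assume* (A1) *and* (A2). *There is a linear operator $P$, bounded from $W^{1,r}$ to $L^r$ for $r=2,\infty$, such that $CP\zeta=\zeta$ on $I$. If $\nu$ is a linear combination of elements of $K^+$ supported in $I$, then*
$$\|\nu\|_{1,2}\le c\,\|C^*\nu\|_2 .\tag{8}$$
*The reference solution has a unique multiplier $\hat\mu$, and $\dot{\hat\mu}$ is continuous.*

*Proof.* Construct $v=P\zeta$ forward in time, with $v=0$ outside the intervals $[t_j',t_j'']$. On $[t_j',t_j'']$ use the feedback
$$v=\frac{b}{|b|^2}\big(\dot{\tilde\zeta}-a\cdot y\big),\qquad\tilde\zeta(t)=\zeta(t)+(Cv-\zeta)(t_j')\Big(1-\frac{t-t_j'}\beta\Big)^+ .$$
By (4), $Cv=\tilde\zeta$ on this interval, so $Cv=\zeta$ on $I$. Gronwall's inequality gives the bounds on $P$. Inequality (8) follows from $\langle\nu,\nu\rangle=\langle\nu,CP\nu\rangle=(C^*\nu,P\nu)$.

The multiplier rule applies with $v=-\varepsilon P1$, and (8) gives uniqueness. By $\mathcal H_u=0$, the function $\dot{\hat\mu}$ is continuous where $b\ne0$. Outside $M$ it is locally constant. ∎

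In particular, $R$ is continuous. As in [M], put
$$N_\alpha=[0,1]\setminus\overline{\{-\ddot{\hat\mu}\le\alpha\}}\quad(\alpha>0),\qquad N_0=\bigcup_{\alpha>0}N_\alpha .$$
The second order conditions of [M] are:

**(A3)** $R(t)$ is positive definite, uniformly on $[0,1]$.

**(A4)** There are $\alpha,\gamma>0$ such that $(Av,v)\ge\gamma\|v\|_2^2$ whenever $Cv$ vanishes on $N_\alpha$ and, if $\dot{\hat\mu}(1)>0$, at $t=1$.

We have dropped the term $\|y\|_{1,2}^2$ from the lower bound, since $\|y\|_{1,2}\le c\|v\|_2$. Put $S=\operatorname{supp}\hat\mu$ and $V=\{v\in L^2:Cv=0\text{ on }S\}$, and consider also:

**(A4\*)** There is $\gamma>0$ such that $(Av,v)\ge\gamma\|v\|_2^2$ for all $v\in V$.

Condition (A4) implies (A4\*), because $N_\alpha\subset S$, and $1\in S$ if $\dot{\hat\mu}(1)>0$.

LEMMA 3 *Assume* (A1)–(A3) *and* (A4\*). *There are $k,\gamma>0$ such that*
$$(Av,v)+k\langle\hat\mu,(Cv)^2\rangle\ge\gamma\|v\|_2^2\qquad\text{for all }v\in L^2 .\tag{9}$$
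*If moreover $S\cap[0,1)\subset\overline{N_0}$, then* (A4) *holds.*

*Proof.* Suppose that (9) fails for $k=i$, $\gamma=1/i$ and every $i$. Passing to a subsequence, we obtain unit vectors $v_i\rightharpoonup v$ with $\limsup(Av_i,v_i)\le0$ and $\langle\hat\mu,(Cv_i)^2\rangle\to0$. Since $Cv_i\to Cv$ uniformly, $v\in V$. Compactness of $A-R$ gives
$$(Av_i,v_i)=(Av,v)+\big(R(v_i-v),v_i-v\big)+o(1).$$
By (A3) and (A4\*), $v=0$ and $v_i\to0$ strongly, a contradiction.

Suppose now that (A4) fails for $\alpha=\gamma=1/i$ and every $i$. Then the corresponding limit $Cv$ vanishes on $\overline{N_0}$, and at $1$ if $\dot{\hat\mu}(1)>0$. Under the stated inclusion this again gives $v\in V$, and the same contradiction follows. ∎

Multiplication is continuous in $W$. Hence, after adjusting $c$ and $\gamma$, inequalities (8) and (9) persist under small changes of $A$ and $C$ in operator norm and of $\hat\mu$ in $W$.

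The next lemma is the main estimate.

LEMMA 4 *Assume* (A1)–(A3) *and* (A4\*). *Let $(z_1,\mu_1),(z_2,\mu_2)\in\Gamma$ be sufficiently close to $(\hat z,\hat\mu)$ in $W\times W$, and let $v\in L^2$. Put $\zeta=z_1-z_2$, $\nu=\mu_1-\mu_2$ and $\delta=T(v,\nu)-(0,\zeta)$. Then*
$$\|(v,\nu)\|_r\le c\,\|\delta\|_r\qquad\text{for }r=2,\infty .$$

*Proof.* Let $r=2$. By (8), $\|\nu\|_{1,2}\le c(\|v\|_2+\|\delta\|_2)$. We may assume $2k|\zeta|\le1$. Since $Cv=\zeta+\delta_2$, identity (2) gives
$$\langle\nu,\zeta\rangle\ge2k\langle\mu_1,\zeta^2\rangle\ge k\langle\mu_1,(Cv)^2\rangle-c\|\delta\|_2^2 .$$
By the definition of $\delta$,
$$(Av,v)+\langle\nu,\zeta\rangle=(\delta_1,v)-\langle\nu,\delta_2\rangle .$$
Now (9), with $\mu_1$ in place of $\hat\mu$, yields $\gamma\|v\|_2^2\le c\|\delta\|_2(\|v\|_2+\|\delta\|_2)$. This proves the case $r=2$.

Let $r=\infty$. By the first case, $y$, $q$ and $\nu(0)$ are bounded by $c\|\delta\|_\infty$. So (4) gives $\|Rv+b\dot\nu\|_\infty\le c\|\delta\|_\infty$ and
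$$\dot\zeta=-\kappa\dot\nu+\rho,\qquad\kappa=b\cdot R^{-1}b\ge0,\qquad\|\rho\|_\infty\le c\|\delta\|_\infty .\tag{10}$$
Here $\kappa\ge\kappa_0>0$ on the intervals $[t_j',t_j'']$. By symmetry, it suffices to show that $\dot\nu(t)\le c\|\delta\|_\infty$ for almost all $t\in(0,1)$.

Let $t_-$ be the last point of $\operatorname{supp}\mu_2$ in $[0,t]$, and let $t_+$ be the first point of $\operatorname{supp}\mu_1$ in $[t,1]$. By (1), $\dot\nu(t)\le\nu(0)$ if $t_-$ does not exist, and $\dot\nu(t)\le0$ if $t_+$ does not exist. If both exist, then
$$\zeta(t_-)\le0\le\zeta(t_+),\qquad\dot\nu\ge\dot\nu(t)\ \text{ on }(t_-,t_+).$$
The second inequality holds because both $\dot\mu_i$ are nonincreasing, $\dot\mu_2$ is constant on $(t_-,t]$, and $\dot\mu_1$ is constant on $[t,t_+)$.

If $t_-<t_+$, integration of (10) gives
$$\dot\nu(t)\int_{t_-}^{t_+}\kappa\le(t_+-t_-)\|\rho\|_\infty .$$
Since $t_+\in I$, we have $\kappa\ge\kappa_0$ on $[t_+-\beta,t_+]$. The integral is therefore at least $\beta\kappa_0(t_+-t_-)$, and the bound follows.

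If $t_-=t_+$, then $t\in I$ and $\zeta(t)=0$. At almost all such points $\dot\zeta(t)=0$, and (10) gives the bound directly. ∎

THEOREM 1 *Conditions* (A1)–(A3) *and* (A4\*) *imply* (H), *for every sufficiently large $\sigma$. Moreover, there is $c_0>0$ such that*
$$J(u,h)\ge J(u_h,h)+c_0\|u-u_h\|_2^2\tag{11}$$
*for all feasible $u$ near $u_h$ in $L^\infty$.*

*Proof.* **Step 1: the linearized system.** For small $\delta\in\mathcal X^\infty$ we seek $e=(v,\nu)$ and $z$ such that
$$Te-(0,z-\hat z)=\delta,\qquad(z,\hat\mu+\nu)\in\Gamma .\tag{12}$$
For $\delta=0$ take $e=0$. Otherwise put $\varepsilon=\|\delta\|_\infty$. Fix a closed ball about $0$ in $L^2$ on which $k|Cv|\le1$. On this ball, minimize
$$j(v)=\tfrac12(Av,v)-\langle\hat\mu,Cv\rangle-(\delta_1,v)\qquad\text{subject to}\quad z:=\hat z+Cv-\delta_2\le0 .$$
The point $-2\varepsilon P1$ is strictly feasible and has $j=O(\varepsilon)$. By (A3), $j$ is weakly lower semicontinuous, so a minimizer $v$ exists.

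On $S$ we have $Cv\le\varepsilon$, and hence $-Cv\ge k(Cv)^2-2\varepsilon$. By (9), $j(v)\ge\frac\gamma2\|v\|_2^2-c\varepsilon$. Thus $\|v\|_2=O(\sqrt\varepsilon)$, and $v$ is interior to the ball. The multiplier rule gives (12), and (8) gives $\|\nu\|_{1,2}=O(\sqrt\varepsilon)$.

Lemma 4 applies to any two solutions obtained in this way. So they define a map $e=\Sigma(\delta)$ that is Lipschitz in $\mathcal X^\infty$ near $0$, with $\Sigma(0)=0$.

**Step 2: existence, uniqueness and the Lipschitz estimate.** Put
$$\delta(e,h)=Te-\Phi(\hat w+e,h)+\Phi(\hat w,\hat h).$$
This $C^1$ map and its derivative in $e$ vanish at $(0,\hat h)$. Hence $e\mapsto\Sigma(\delta(e,h))$ is a contraction of any sufficiently small closed ball about $0$ in $\mathcal X^\infty$, once $h$ is close enough to $\hat h$. By (12), its fixed point gives a stationary point $w_h=\hat w+e$.

Let $w',w''$ be any stationary points near $\hat w$ in $\mathcal X^\infty$, for parameters $h',h''$ near $\hat h$. Lemma 4 and (D) give
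$$\|w'-w''\|_2\le c\,\|T(w'-w'')-\Phi(w',h')+\Phi(w'',h'')\|_2\le\tfrac12\|w'-w''\|_2+c\|h'-h''\|_Z .$$
This proves local uniqueness in $\mathcal X^\infty$ and the Lipschitz estimate. By (D), the estimate extends to $x$ and $p$.

**Step 3: regularity.** At $w_h$, the functions $x,p,h,\dot h_4$ are uniformly Lipschitz in time. The functions $u,\dot\mu$ are uniformly close to the continuous functions $\hat u,\dot{\hat\mu}$. Let $\Delta$ denote the increment between nearby times $t'<t''$ outside a null set. The mean value theorem gives
$$0=\Delta\mathcal H_u=\tilde R\,\Delta u+\tilde b\,\Delta\dot\mu+O(\Delta t),\qquad\Delta\dot z=\bar b\cdot\Delta u+O(\Delta t),$$
where $\tilde R$ is close to $R(t')$, and $\tilde b,\bar b$ are close to $b(t')$. Since $\Delta\dot\mu\le0$, it follows that
$$|\Delta u|\le c(|\Delta\dot\mu|+\Delta t),\qquad\text{and}\qquad\tfrac12\kappa_0|\Delta\dot\mu|\le\Delta\dot z+c\,\Delta t\ \ \text{ if }t'\in I .\tag{13}$$

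As $\dot\mu$ is monotone, $u$ and $\dot z$ have one-sided limits. At a contact point $t\in(0,1)$, the function $z$ has a maximum, so $\dot z(t+)\le0\le\dot z(t-)$. By (13), $\dot\mu$ has no jump there and $\dot z(t\pm)=0$. Away from the contact set, $\dot\mu$ is locally constant. Thus $\dot\mu,u,\dot z$ are continuous, and (13) holds without an exceptional set.

If $[t',t'']\subset(0,1)$ contains no contact point, then $\Delta\dot\mu=0$. Otherwise shrink the interval to its first and last contact points. This preserves $\Delta\dot\mu$ and makes $\Delta\dot z=0$, so $|\Delta\dot\mu|\le c\,\Delta t$. Consequently $\dot\mu$, $u$, $\dot x$ and $\dot p$ have a Lipschitz constant $\sigma_0$ independent of $h$.

Given $\sigma\ge\sigma_0$, choose $\tau$ so that $\mathcal B_{\sigma,\tau}$ lies in the uniqueness neighborhood of Step 2. Then choose $\theta$ so that the constructed points lie in $\mathcal B_{\sigma,\tau}$.

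**Step 4: optimality.** In (5) we have $\zeta=C_hv+o(\|v\|_2)$ uniformly, and $|\zeta|\ge\frac k2\zeta^2$ for small $v$. By (9) at $w_h$, the right-hand side of (5) is at least $(\frac\gamma2+o(1))\|v\|_2^2$. This proves (11).

**Step 5: differentiability.** Use the notation of Lemma 1. By (6) and (7), as $s,s'\downarrow0$,
$$\big\langle\mu_h,(C_h(v_s-v_{s'}))^2\big\rangle\to0 .$$
Hence (9), (6) and the inequality $\langle\nu_s,\zeta_s\rangle\ge0$ give
$$\gamma\|v_s-v_{s'}\|_2^2\le-\langle\nu_s-\nu_{s'},\zeta_s-\zeta_{s'}\rangle+o(1)\le\langle\nu_s,\zeta_{s'}\rangle+\langle\nu_{s'},\zeta_s\rangle+o(1).$$
First let $s'\to0$ along a fixed sequence with weak limit $(v',\nu',\zeta')$. Then let $s\to0$ along any sequence with a weak limit $(v,\nu,\zeta)$. By Lemma 1,
$$\gamma\limsup\|v_s-v'\|_2^2\le\langle\nu,\zeta'\rangle+\langle\nu',\zeta\rangle\le0 .$$
Thus $v_s\to v'$ strongly as $s\downarrow0$. By (6) and (8), $\nu_s$ converges strongly too. Property (D) then gives the derivatives of $x$ and $p$. ∎

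REMARK 2 The derivative is a stationary point of the problem of minimizing $\frac12(A_hv,v)-(d_1,v)$ subject to $C_hv-d_2\in\mathcal K_h$. Note also that optimality of $\hat u$ was used only to obtain $\hat\mu$. Theorem 1 therefore applies to a reference point that is only known to be stationary, with $\hat u$ continuous.

## 4. Necessary conditions and the characterization

In Lemmas 5–7 we assume (H). Then $h\mapsto w_h$ is continuous from $H$ to $\mathcal X^\infty$. So Lemma 1 applies at every $h$ near $\hat h$, and the difference quotients converge strongly.

LEMMA 5 *Condition* (A1) *holds, and $|b|\ge1/(2\ell)$ on the closure of $M\cap(0,1)$.*

*Proof.* If $0\in M$, then lowering $\hat h_4$ by a small constant makes the problem infeasible. This proves (A1).

Let $t_0\in M\cap(0,1)$, and let $\Omega\subset(0,1)$ be an open interval containing $t_0$. Take a smooth $\psi\ge0$ supported in $\Omega$ with $\psi(t_0)>0$, and put $h=\hat h-(0,0,0,\varepsilon\psi)$.

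The support of $\mu_h$ meets $\Omega$. Otherwise $w_h$ would also be stationary for $\hat h$, and uniqueness would give $u_h=\hat u$, which is infeasible for $h$. Since $\dot\mu_h$ is continuous, the measure has no atoms in $\Omega$. Its support therefore contains two points $t_1$ and $t_1+\lambda$ of $\Omega$, with $\lambda>0$.

Choose a smooth $g_4$ equal to $0$ on $[0,t_1]$ and to $\lambda$ on $[t_1+\lambda,1]$, with $|\dot g_4|\le2$. The derivative $v$ of the control at $h$ in the direction $(0,0,0,g_4)$ satisfies $\|v\|_2\le2\ell\sqrt\lambda$. By Lemma 1, $C_hv=g_4$ on $\operatorname{supp}\mu_h$. Hence, by (4),
$$\lambda=\int_{t_1}^{t_1+\lambda}(b_h\cdot v+a_h\cdot y)\,dt\le2\ell\lambda\Big(\sup_\Omega|b_h|+c\sqrt{|\Omega|}\Big).$$
Divide by $\lambda$, let $\varepsilon\to0$, and then shrink $\Omega$ to $t_0$. This gives $|b(t_0)|\ge1/(2\ell)$. The bound extends to the closure by continuity. ∎

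LEMMA 6 *Condition* (A4\*) *holds with $\gamma=1/\ell$.*

*Proof.* Take a smooth $\psi\ge0$ whose zero set is $S$, and put $h=\hat h+(0,0,0,\varepsilon\psi)$ with $\varepsilon>0$ small. The reference point remains stationary, so $w_h=\hat w$, $A_h=A$ and $C_h=C$. The contact set is now exactly $S$. Thus $\mathcal K_h$ is the subspace of functions vanishing on $S$.

Let $\Pi$ be the orthogonal projection of $L^2$ onto $V$, and put $A_V=\Pi A|_V$. Let $(v,\nu,\zeta)$ be the derivative at $h$ in a direction $g=(0,g_2,0,0)\in H$. By Lemma 1, $\zeta=Cv\in\mathcal K_h$ and $\nu\perp\mathcal K_h$. Hence
$$v\in V,\qquad A_Vv=\Pi g_2,\qquad\|v\|_2\le\ell\|g_2\|_2 .$$
Changing $h_2$ does not change the feasible set, so $u_{h+sg}$ is feasible for $(\mathrm O)_h$. Optimality of $u_h$, together with (5) and (7), gives
$$0\le\tfrac12(Av_s,v_s)+\langle\nu_s,\zeta_s\rangle+o(1)\ \longrightarrow\ \tfrac12(Av,v).\tag{14}$$

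For every $v'\in V$ we have
$$(g_2,v')=(v,A_Vv')\le\ell\|g_2\|_2\|A_Vv'\|_2 .$$
Lipschitz functions are dense in $L^2$, so $\|v'\|_2\le\ell\|A_Vv'\|_2$. The self-adjoint operator $A_V$ is therefore invertible and has no spectrum in $(-1/\ell,1/\ell)$. The vectors $v=A_V^{-1}\Pi g_2$ are dense in $V$, so $A_V\ge0$ by (14). Thus $A_V\ge1/\ell$. ∎

The remaining implications require the following provisos.

**(B1)** If $1$ is an isolated point of $M$, then $b(1)\ne0$.

**(B2)** The growth condition (11) holds at $h=\hat h$, for some $c_0>0$.

**(B3)** $S\cap[0,1)\subset\overline{N_0}$.

Under (H), condition (B3) holds whenever $\ddot{\hat\mu}$ is piecewise continuous.

LEMMA 7 *If* (B1) *and* (B2) *hold, then so does* (A3).

*Proof.* Lemma 5 and (B1) give (A1) and (A2), so Lemma 2 is available. Fix an interval $\Omega$ and a unit vector $\xi\in\mathbb R^m$. For small $s>0$, let $v=\pm\xi$ on $\Omega$ and $v=0$ elsewhere. Let the sign alternate so rapidly that $\|y\|_\infty\le s^2$. This is possible because $v\mapsto y$ is compact.

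The remainder $\rho=G(\hat u+sv,\hat h)-\hat z-sCv$ is $O(s^2)$ in $W^{1,\infty}$. Put
$$u=\hat u+sv-P(\rho+s^{5/2}).$$
The last term is $O(s^2)$ in $L^\infty$, and $D_uG=C+O(s)$ at the points involved. Hence
$$G(u,\hat h)-\hat z=-s^{5/2}+O(s^3)\quad\text{on }I,$$
and $u$ is feasible for small $s$. Now (5) and (B2) give
$$\tfrac12s^2\int_\Omega\xi\cdot R\xi\,dt+o(s^2)\ge c_0s^2|\Omega| .$$
Since $\Omega$ and $\xi$ are arbitrary and $R$ is continuous, $R\ge2c_0$. ∎

Combining Theorem 1, Lemmas 5–7 and the last assertion of Lemma 3, we obtain the main result.

THEOREM 2 *Assume* (I) *and* (II).

(a) *Conditions* (A1)–(A4) *imply* (H), (B1) *and* (B2).

(b) *Property* (H) *implies* (A1) *and* (A4\*). *Together with* (B1), *it implies* (A2).

(c) *Conditions* (A1)–(A3) *and* (A4\*) *hold if and only if* (H), (B1) *and* (B2) *hold.*

(d) *Under* (B1)–(B3), *conditions* (A1)–(A4) *are equivalent to* (H).

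## 5. Counterexamples to unrestricted necessity

Each example satisfies (H) and two of the provisos (B1)–(B3), but violates one of (A2)–(A4). So each contradicts Theorem 2 of [M] as printed, and no proviso can be removed from part (d). The first two examples are convex, so their solutions are global.

EXAMPLE 1 (failure of (A2)) Let $n=2$, $m=1$, and
$$\varphi_0=u^2/2,\qquad f_0=(x_2,u),\qquad\vartheta_0=x_1,\qquad\hat h=(0,0,0,1-t).$$
The reference stationary point is zero, $M=\{1\}$ and $b\equiv0$. Thus (A2) fails, while (B2) and (B3) hold.

Up to a term independent of $u$, we have $J=\frac12\|u-\pi_h\|_2^2$. Also, $z(1)=(u,1-t)-\beta_h$. Here $\pi_h\in L^2$ and $\beta_h\in\mathbb R$ are bounded linear functions of $h\in Z$ that vanish at $\hat h$. The map $h\mapsto\pi_h$ is also bounded from $H$ to $W^{1,\infty}$.

If $\|u\|_2$ and $\|h-\hat h\|_H$ are small, then $\dot z>0$, so only $t=1$ can be active. The unique nearby stationary point is therefore given by
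$$u_h=\pi_h-\lambda_h(1-t),\qquad\mu_h=\lambda_h(1+t),\qquad\lambda_h=3\big((\pi_h,1-t)-\beta_h\big)^+ .$$
These formulas and convexity give (H). The argument for (A2) in [M] works on a subinterval of the contact set, and here there is none.

EXAMPLE 2 (failure of (A3)) Let $n=m=1$, $f_0=u$ and $\vartheta_0=x$. Let $\varphi_0(u)$ be smooth and equal to $u^2/2$ for $u\le\frac34$, with $\varphi_0''>0$ except that $\varphi_0''(1)=0$. Take
$$\hat u=t,\qquad\hat p=0,\qquad\dot{\hat\mu}=2-\max(t,\tfrac12),\qquad\hat\mu(0)=\tfrac32,$$
$$\hat h=\Big(0,\ \varphi_0'(t)+\dot{\hat\mu},\ 0,\ \tfrac12t^2+\big((\tfrac12-t)^+\big)^2\Big).$$
This point is stationary, and $M=S=\overline{N_0}=[\frac12,1]$. Conditions (A1), (A2), (A4), (B1) and (B3) hold. But $R(1)=0$, so (A3) fails. In particular, Lemma 3 of [M], which derives (A3) from (A1), (A2) and (A4), is false.

To verify (H), put $\chi(u)=\varphi_0'(u)-u$. Consider the auxiliary problem with $u^2/2$ in place of $\varphi_0$ and with parameter
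$$\tilde h=h-\big(0,\ \chi(\dot h_4+h_3),\ 0,\ 0\big).$$
It has the same reference stationary point and satisfies (A1)–(A4). For $h$ near $\hat h$, Theorem 1 gives it a stationary point uniformly close to the reference one.

On any subinterval of $(\frac12,1)$ where $z<0$, the function $\ddot z=\dot{\tilde h}_2-h_1-\dot h_3-\ddot h_4$ is close to $-1$, so $z$ is concave there. Since $\dot\mu$ is close to $\dot{\hat\mu}$, it is nonconstant on $(\frac12,\frac23)$ and $\dot\mu(1)>0$. Hence $z$ vanishes somewhere in $(\frac12,\frac23)$ and at $1$. A concave function cannot be negative between two zeros, so $z=0$ on $[\frac23,1]$.

Thus $u=\dot h_4+h_3$ on $[\frac23,1]$, while on $[0,\frac23]$ both sides are below $\frac34$. It follows that $\chi(u)=\chi(\dot h_4+h_3)$ everywhere, and the point is stationary for $(\mathrm O)_h$. By strict convexity, its control is the unique solution and the only stationary control. The multipliers are then determined by (3).

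The map $h\mapsto\tilde h$ is smooth in $H$, and it is Lipschitz for $\|\cdot\|_Z$ on bounded subsets of $H$. So (H) passes from the auxiliary problem to $(\mathrm O)_h$.

EXAMPLE 3 (failure of (A4)) Let $n=m=1$, $f_0=u$, $\vartheta_0=x$ and $\varphi_0=u^2/2-2x^2$. Choose a measurable set $E\subset[\frac12,1]$ such that both $E$ and its complement have positive measure in every subinterval of $[\frac12,1]$. Let $\hat\mu$ correspond to the measure $\mathbf 1_E\,dt$, and take
$$\hat x=\hat u=\hat p=0,\qquad\hat h=\Big(0,\ \dot{\hat\mu},\ 0,\ \big((\tfrac12-t)^+\big)^2\Big).$$
This point is stationary, $M=S=[\frac12,1]$, and $(Av,v)=\|v\|_2^2-4\|y\|_2^2$.

For $v\in V$ we have $\|y\|_2^2\le\|v\|_2^2\int_0^{1/2}t\,dt=\frac18\|v\|_2^2$. So (A1)–(A3) and (A4\*) hold, and hence so does (B1). Theorem 1 and Remark 2 give (H) and (B2).

However, every $N_\alpha$ is empty and $\dot{\hat\mu}(1)=0$. Condition (A4) therefore requires coercivity on all of $L^2$, whereas $v\equiv1$ gives $(Av,v)=-\frac13$. The step of [M] that fails here is its formula (41): a function vanishing on $N_0$ need not be orthogonal to $\hat\mu$.
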